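# Model Checking Universal Equational HyperPCTL Is Decidable for General Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study HyperPCTL model checking for finite Markov decision processes with rational probabilities, where schedulers may randomize and use unbounded memory. The problem is undecidable for the full logic. We prove that it is decidable for the *universal equational* fragment. In this fragment, schedulers are quantified universally, and polynomial equations between probabilities of non-nested path formulas are combined by conjunction, disjunction and almost-sure temporal operators. A path formula may relate any number of synchronous runs, and neither termination nor fairness is assumed. The fragment contains the timing-leak and observational-determinism policies for which the logic was proposed. For each fixed formula the problem is in PSPACE, and for some formula it is PSPACE-hard. For a fixed formula it takes polynomial time if absorbing states are reached almost surely under all schedulers. Decidability extends to partially informed schedulers that recall their own actions. We also determine, for every semialgebraic relation $R$, whether one can decide that non-nested probability expressions with real algebraic coefficients satisfy $R$ under all schedulers. This is possible exactly when every polynomial curve that lies in $R$ on an interval lies in $R$ entirely.

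## 1 Introduction

A *hyperproperty* [7] constrains several executions of a system at once. For probabilistic systems, the typical such requirement is an equation. A program keeps a secret if its observable behavior has the same distribution for all values of the secret. If the program is also nondeterministic, the equation should hold under every scheduler, because the scheduler may be the attacker.

Ábrahám, Bartocci, Bonakdarpour and Dobe [1] extended the logic HyperPCTL [2] to Markov decision processes (MDPs) in order to state such requirements. They proved model checking undecidable and asked which feature of the logic is responsible. They recovered decidability by admitting only memoryless non-probabilistic schedulers. However, a security proof under this restriction does not cover an attacker who remembers the past.

For general schedulers, the strongest complete procedures we know of are those of Gerlach et al. [11, 12]. They handle linear comparisons of probabilities, where each probability concerns a single run and operators are not nested. This leaves out the characteristic feature of HyperPCTL, the probability of an event that involves several synchronous runs. Two examples show why that feature is hard.

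First, let one run toss a fair coin and display the result one step later, just as a second run announces a guess. The guess is right with probability exactly $1/2$ under all pairs of schedulers. A scheduler for the product MDP, however, sees the coin and can always guess right. So ordinary MDP analysis of the self-composition gives the wrong answer.

Second, consider a state with actions *wait* and *go*, where *go* leads to a goal. The equation $\mathbb P(\Diamond\mathit{goal})=1$ holds under every scheduler that defaults to *go* after some time, but it fails for the scheduler that waits forever. So testing finite behaviors is not enough. With several runs, one must understand how schedulers that cannot communicate can jointly postpone an event forever. Related qualitative questions for decentralized control are undecidable [13].

Our contributions are as follows.

- We decide whether a polynomial equation between non-nested multi-run probabilities holds under all schedulers (Theorem 1).
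- We extend this to a model checking algorithm for the universal equational fragment, in which equations may be nested under almost-sure temporal operators (Theorem 2).
- For a fixed formula and fully informed schedulers, the problem is in PSPACE, and this bound is tight. On almost surely absorbing MDPs it takes polynomial time, although it is coNP-hard there for memoryless non-probabilistic schedulers (Theorems 2 and 3).
- We compute *all* polynomial identities among given non-nested probabilities (Theorem 4).
- We characterize the semialgebraic relations between non-nested expressions that can be checked under all schedulers (Theorem 5). Among the comparisons $=,\ne,<,\le,>,\ge$, only equality is decidable.

The main step (Lemma 4) replaces arbitrary schedulers, up to a small error and without letting them communicate, by schedulers that eventually use only a clock and finite memory.

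Dimitrova, Finkbeiner and Torfah [10] also treat several runs under general schedulers, in their logic PHL. Their methods for proving and refuting formulas are incomplete. Pontiggia et al. [17] connect multi-run objectives to decentralized planning and prove undecidability there.

We borrow several ideas. The zero test for weighted automata is due to Schützenberger [18] and Tzeng [19], and mixing schedulers goes back to Kuhn [14]. Lemma 4 adapts the use of random representatives in the strong regularity lemma of Alon et al. [3]. Lemma 6 is a quantitative counterpart of the qualitative analysis of probabilistic automata in [5, 6]. Our reductions from automata use a second run to make a scheduler blind, as in [1, 10].

*Organization.* Section 2 fixes notation. Section 3 defines the fragment, and Section 4 gives applications. Section 5 presents the algorithm and its complexity. Section 6 determines the border of decidability, and Section 7 concludes. The proofs are in the Appendix.

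## 2 Preliminaries

**Definition 1.** An *MDP* $\mathcal M=(S,\mathit{Act},\mathbf P,\mathsf{AP},L)$ has finite sets of states, actions and atomic propositions, a labeling $L:S\to2^{\mathsf{AP}}$, and rational transition probabilities $\mathbf P(s,\alpha,t)$. Each state $s$ has a nonempty set $\mathit{Act}(s)$ of enabled actions. The function $\mathbf P(s,\alpha,\cdot)$ is a distribution for enabled $\alpha$ and is zero otherwise. ∎

A *path* is a sequence of states in which each step has positive probability under some action. We allow schedulers to have partial information.

**Definition 2.** An *observation function* is a surjection $\mathit{obs}:S\to O$ such that $\mathit{Act}(s)$ depends only on $\mathit{obs}(s)$ and
$$\mathbf P(s,\alpha,t)=P_1(s,t)\cdot P_2(\mathit{obs}(s),\alpha,\mathit{obs}(t))\tag{1}$$
for some nonnegative functions $P_1,P_2$. ∎

*Full observation*, where $\mathit{obs}$ is the identity, satisfies (1) with $P_1=1$. This is the setting of [1]. Any partially observable MDP whose schedulers recall their own actions also fits the definition. Record the last action in both the state and the observation, and let $P_2\in\{0,1\}$ test that it is recorded correctly. From now on, every MDP comes with an observation function.

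**Definition 3.** A *scheduler* $\sigma$ maps each word in $O^+$ to a distribution over the actions enabled at its last observation. Its *residual* after $v\in O^*$ is the scheduler $\sigma|_v$ with $\sigma|_v(v')=\sigma(vv')$. ∎

We write $\Pr_s^\sigma$ for the induced measure on infinite paths from $s$, and $\mu^\sigma=(\Pr_s^\sigma)_{s\in S}$. For tuples, $\Pr_{\vec s}^{\vec\sigma}$ is the product measure. An MDP is *stopping* if an absorbing state is reached almost surely, from every state and under every scheduler.

**Lemma 1.** *Let $\sigma_k$ be countably many schedulers, and let $\lambda_k\ge0$ sum to $1$. There is a scheduler $\sigma$, called their* mixture, *with $\mu^\sigma=\sum_k\lambda_k\mu^{\sigma_k}$.*

## 3 Equational HyperPCTL

### 3.1 Syntax

Let $\beta$ range over Boolean combinations of indexed propositions $a_{\hat s}$. A *flat expression* $e$ is a polynomial with rational coefficients in *probability terms* of the forms
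$$\mathbb P(\bigcirc\beta),\qquad\mathbb P(\beta\,\mathcal U\,\beta'),\qquad\mathbb P(\beta\,\mathcal U^{[k_1,k_2]}\beta').$$
A *universal equational formula* has the form
$$\forall\hat\sigma_1\dots\forall\hat\sigma_r.\ Q_1\hat s_1(\hat\sigma_{\kappa(1)})\dots Q_n\hat s_n(\hat\sigma_{\kappa(n)}).\ \eta,\tag{2}$$
where $Q_i\in\{\forall,\exists\}$ and
$$\begin{aligned}\eta::={}&\beta\ \mid\ e=0\ \mid\ \eta\wedge\eta\ \mid\ \eta\vee\eta\ \mid\ \mathbb P(\bigcirc\eta)=1\\&\mid\ \mathbb P(\eta\,\mathcal U\,\eta)=1\ \mid\ \mathbb P(\eta\,\mathcal U^{[k_1,k_2]}\eta)=1\ \mid\ \mathbb P(\eta\,\mathcal W\,\eta)=1.\end{aligned}$$
Weak until is expressible in HyperPCTL through $\mathbb P(\eta_1\mathcal W\eta_2)=1-\mathbb P(\neg\eta_2\,\mathcal U\,(\neg\eta_1\wedge\neg\eta_2))$. We use $\Diamond$, $\Box$, $e=e'$ and $\beta\Rightarrow\eta$ as the usual abbreviations. Several state variables may share a scheduler variable.

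### 3.2 Semantics

A *position* $\vec h=(h_1,\dots,h_n)$ is a tuple of finite paths of equal length. Fix an *assignment* $(\sigma_1,\dots,\sigma_r)$ of schedulers to the scheduler variables. From $\vec h$, the $n$ runs continue independently and synchronously. Run $i$ starts in the last state of $h_i$ and uses the residual of $\sigma_{\kappa(i)}$ after the earlier observations of $h_i$.

Propositions are evaluated in the last states, and $\mathbb P$ measures the continuations. The state quantifiers in (2) choose an initial position $\vec s\in S^n$. Under full observation, this is the semantics of [1] with the induced Markov chains unfolded into trees.

**Definition 4.** A *configuration* $(\vec s,\sim)$ consists of $\vec s\in S^n$ and an equivalence on $\{1,\dots,n\}$ such that $i\sim j$ implies $\mathit{obs}(s_i)=\mathit{obs}(s_j)$. A scheduler tuple $(\tau_1,\dots,\tau_n)$ *respects* it if $i\sim j$ implies $\tau_i=\tau_j$. A formula $\eta$ is *valid* at the configuration if it holds from $\vec s$ under all respecting tuples. A flat expression $e$ is an *identity* there if $e=0$ is valid. ∎

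The configuration $\mathit{cf}(\vec h)$ of a position consists of its last states, with $i\sim j$ iff $\kappa(i)=\kappa(j)$ and $\mathit{obs}(h_i)=\mathit{obs}(h_j)$.

The residuals at $\vec h$ always respect $\mathit{cf}(\vec h)$. Conversely, every respecting tuple $\vec\tau$ is *realized* at $\vec h$ by an assignment that gives $\vec h$ positive probability. To see this, let $\sigma_{\kappa(i)}$ play uniformly on words shorter than $\mathit{obs}(h_i)$ and continue as $\tau_i$ from $\mathit{obs}(h_i)$. These prescriptions do not conflict.

In flat expressions we identify $\beta$ with the subset of $S^n$ that it defines, and we allow arbitrary subsets as operands.

## 4 Applications of Equational HyperPCTL

*Timing leaks.* The specification in [1] requires $\mathbb P(\Diamond(j{=}l)_{\hat s})=\mathbb P(\Diamond(j{=}l)_{\hat s'})$ for every value $l$ of the attacker's counter, all initial states and all pairs of schedulers. It is universal equational. The fragment can also compare running times without bounding a counter:
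$$\forall\hat\sigma.\forall\hat s(\hat\sigma).\forall\hat s'(\hat\sigma).\ (\mathit{init}_{\hat s}\wedge\mathit{init}_{\hat s'})\Rightarrow\mathbb P(\neg\mathit{end}_{\hat s'}\,\mathcal U\,\mathit{end}_{\hat s})=\mathbb P(\neg\mathit{end}_{\hat s}\,\mathcal U\,\mathit{end}_{\hat s'}).$$
If $\mathit{obs}$ hides the secret, this says that no attacker can make one secret more likely than another to finish first.

*Observational determinism.* Both versions of the scheduler-specific policy in [1] belong to the fragment. The stronger one nests equations under a two-run operator:
$$\forall\hat\sigma.\forall\hat s(\hat\sigma).\forall\hat s'(\hat\sigma).\ (h_{\hat s}\oplus h_{\hat s'})\Rightarrow\mathbb P\Big(\Box\bigwedge_l\mathbb P(\bigcirc l_{\hat s})=\mathbb P(\bigcirc l_{\hat s'})\Big)=1.$$

*Independence.* Suppose that $h$ and $l$ label only absorbing states and record a randomly generated secret and a public output. Their independence is the nonlinear equation $\mathbb P(\Diamond(h_{\hat s}\wedge l_{\hat s}))=\mathbb P(\Diamond h_{\hat s})\cdot\mathbb P(\Diamond l_{\hat s})$.

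The conformance example of [1] quantifies its scheduler existentially and lies outside the fragment.

## 5 Model Checking for General Schedulers

We begin with a single equation.

**Theorem 1.** *It is decidable whether a flat expression $e$ is an identity at a given configuration of a given MDP. If it is not, then it is nonzero under some respecting tuple of finite mixtures of finite-memory non-probabilistic schedulers. When $n$ and $e$ are fixed, with the operand sets as input, the problem is*

1. *in PSPACE under full observation;*
2. *in EXPSPACE for arbitrary observation functions;*
3. *in PTIME for stopping MDPs, with arbitrary observation functions.*

The proof first makes the expression multilinear in independent schedulers. It then shows that it suffices to test schedulers that are described by infinite words over a finite alphabet. The value of the expression becomes a linear function of the acceptance probabilities of a probabilistic automaton, and we decide whether this function vanishes on all infinite words.

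For nested formulas we use the *configuration graph*. Let $i\sim_{\vec t}j$ mean that $i\sim j$ and $\mathit{obs}(t_i)=\mathit{obs}(t_j)$. The graph has an edge $(\vec s,\sim)\to(\vec t,\sim_{\vec t})$ whenever every $s_it_i$ is a path.

**Algorithm 1.** Compute a set $V(\eta)$ of configurations by structural recursion.

1. $V(\beta)$ contains the configurations whose states satisfy $\beta$.
2. $V(e=0)$ contains the configurations at which $e$ is an identity.
3. $V(\eta_1\wedge\eta_2)=V(\eta_1)\cap V(\eta_2)$ and $V(\eta_1\vee\eta_2)=V(\eta_1)\cup V(\eta_2)$.
4. Let $\psi$ be a next, bounded until or weak until formula. Then $V(\mathbb P(\psi)=1)$ contains the configurations from which all graph paths satisfy $\psi$, where each operand $\eta_i$ is read as $V(\eta_i)$.
5. $V(\mathbb P(\eta_1\,\mathcal U\,\eta_2)=1)$ contains those members of $V(\mathbb P(\eta_1\mathcal W\eta_2)=1)$ that pass the following test. At every $(\vec s,\sim)$ reachable by a graph path lying entirely outside $V(\eta_2)$, the expression $\mathbb P(\Diamond T_\sim)-1$ is an identity, where $T_\sim=\{\vec t:(\vec t,\sim_{\vec t})\in V(\eta_2)\}$.

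Accept formula (2) iff $Q_1s_1\dots Q_ns_n:\mathit{cf}(\vec s)\in V(\eta)$.

The rule for disjunction needs justification, since universal quantifiers do not distribute over disjunction in general. It is correct here because one assignment refutes all non-identities at all positions simultaneously.

**Theorem 2.** *Algorithm 1 decides whether an MDP satisfies a universal equational formula over general schedulers. For each fixed formula, the three complexity bounds of Theorem 1 hold in the size of the MDP.*

The first bound is tight, and the third has no analogue for the restricted schedulers of [1] unless P = NP.

**Theorem 3.** *Assume full observation.*

1. *Model checking some fixed universal equational formula is PSPACE-complete over general schedulers.*
2. *Model checking some fixed universal equational formula on stopping MDPs is coNP-hard over memoryless non-probabilistic schedulers.*

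Gerlach et al. [11] observed a similar contrast between the two scheduler classes for single-run properties.

## 6 The Border of Decidability

Identities can be synthesized as well as checked.

**Theorem 4.** *Given an MDP, a configuration and probability terms $p_1,\dots,p_m$, one can compute generators of the ideal of all $f\in\mathbb Q[y_1,\dots,y_m]$ for which $f(p_1,\dots,p_m)$ is an identity.*

This lets us classify all arithmetic relations of the logic. Let $R\subseteq\mathbb R^k$ be *semialgebraic*, by which we mean defined by a Boolean combination of polynomial inequalities with rational coefficients. Let $\mathrm{MC}(R)$ be the model checking problem, over general schedulers, for formulas
$$\forall\hat\sigma_1\dots\forall\hat\sigma_r.\ \forall\hat s_1(\hat\sigma_{\kappa(1)})\dots\forall\hat s_n(\hat\sigma_{\kappa(n)}).\ \beta\Rightarrow R(e_1,\dots,e_k).$$
Here the $e_j$ are flat expressions, in which we now permit real algebraic coefficients.

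**Definition 5.** $R$ is *rigid* if every polynomial curve $\gamma:\mathbb R\to\mathbb R^k$ that maps some nondegenerate interval into $R$ maps all of $\mathbb R$ into $R$. ∎

This is a polynomial variant of Kurdyka's arc-symmetry [15].

**Theorem 5.** *For semialgebraic $R$, the problem $\mathrm{MC}(R)$ is decidable if and only if $R$ is rigid. Undecidability holds already with full observation, one scheduler variable and two state variables.*

The rigid semialgebraic subsets of $\mathbb R$ are the finite sets and $\mathbb R$ itself. Hence inequalities, disequality and equality up to a positive tolerance are all undecidable, and the proof needs only rational coefficients in these cases. In particular, Theorem 2 fails if equations may be negated or if the scheduler may be quantified existentially. In higher dimensions, all zero sets of polynomials are rigid, as are some other sets, such as a semicircle.

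## 7 Conclusion and Future Work

Memory, randomization and events over several runs do not by themselves make HyperPCTL undecidable. Universal equational requirements, including the security policies of [1], can be checked exactly against all schedulers. For non-nested universal formulas, Theorem 5 identifies the relations for which this is possible.

We leave open the exact complexity under partial observation, and the exact complexity when the formula is part of the input. The algorithms have not been implemented. The stopping case is the natural starting point, since it needs only linear algebra and graph search.

## A Proof of Theorem 1

### A.1 Mixtures

For a scheduler $\sigma$, put
$$x^\sigma(o_0\dots o_k)=\prod_{j<k}\sum_\alpha\sigma(o_0\dots o_j)(\alpha)\,P_2(o_j,\alpha,o_{j+1}).$$
By (1), a path $h=s_0\dots s_k$ has probability
$$x^\sigma(\mathit{obs}(h))\cdot\prod_{j<k}P_1(s_j,s_{j+1}).\tag{3}$$
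The second factor is positive and does not depend on $\sigma$.

*Proof of Lemma 1.* Set
$$\sigma(v)=\frac{\sum_k\lambda_kx^{\sigma_k}(v)\,\sigma_k(v)}{\sum_k\lambda_kx^{\sigma_k}(v)},$$
choosing $\sigma(v)$ arbitrarily if the denominator is zero. Induction on $|v|$ gives $x^\sigma(v)=\sum_k\lambda_kx^{\sigma_k}(v)$. Now apply (3). ∎

### A.2 Removing Products and Shared Schedulers

Fix a configuration $(\vec s,\sim)$ and a flat expression $e$ of degree at most $d$, where $d\ge1$. Introduce $N=nd$ *slots* $(i,k)$ with $i\le n$ and $k\le d$. The *class* of slot $(i,k)$ is the $\sim$-class of $i$.

Let $\vec\tau$ assign an arbitrary scheduler to each slot. Define $E(\vec\tau)$ by evaluating the $k$-th factor of each monomial of $e$ from $\vec s$ under $(\tau_{1,k},\dots,\tau_{n,k})$. Different factors use different slots. Each monomial is therefore a coefficient times the probability of an event for $N$ independent runs, so $E$ is linear in each $\mu^{\tau_\ell}$. The same holds for
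$$F(\vec\tau)=\sum_\nu E(\vec\tau\circ\nu),$$
where $\nu$ ranges over the class-preserving permutations of the slots.

**Lemma 2.** *If $F$ vanishes everywhere, then $e$ is an identity. If $F(\vec\tau)\ne0$, then $e$ is nonzero under a respecting tuple of mixtures of the $\tau_\ell$.*

*Proof.* If $\vec\sigma$ respects $\sim$ and $\tau_{i,k}=\sigma_i$, then $F(\vec\tau)$ is a positive multiple of the value of $e$ under $\vec\sigma$. This proves the first claim.

For the second, take weights $\lambda_\ell\ge0$ that sum to $1$ within each class. Give each class the corresponding mixture of the schedulers in its slots. By multilinearity, $e$ takes the value
$$\sum_\nu\Big(\prod_\ell\lambda_{\nu(\ell)}\Big)E(\vec\tau\circ\nu),$$
where $\nu$ now ranges over all class-preserving *maps* on the slots. This polynomial is homogeneous in the variables of each class. If it vanished for all admissible weights, it would vanish on the positive orthant and hence be the zero polynomial. But its coefficient at $\prod_\ell\lambda_\ell$ is $F(\vec\tau)$. ∎

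From here on we number the slots $1,\dots,N$.

### A.3 Tails

Fix a default action for each observation, and let $u$ be the memoryless scheduler that plays these actions.

The *knowledge* $K(v)$ of $v\in O^+$ is the set of pairs $(s,t)$ such that some path from $s$ to $t$ has observation sequence $v$. The set $K(vo)$ is determined by $K(v)$ and $o$. Let $\mathcal K$ consist of the nonempty subsets of the sets $\mathit{obs}^{-1}(o)\times\mathit{obs}^{-1}(o')$. Then $|\mathcal K|\le2^{|S|^2}$, and $|\mathcal K|=|S|^2$ under full observation.

A *rule* maps each such subset to an action enabled at $o'$. Let $\Xi$ be the set of rules, and let $\xi_u$ be the rule that picks default actions. A *tail* is a scheduler given by a sequence of rules $\xi_0\xi_1\dots$. On a word $v$ of length $k+1$ it plays $\xi_k(K(v))$, or the default action if $K(v)=\emptyset$. In particular, $u$ is a tail.

Write $\mathit{supp}_k(\tau,s)$ for the set of states that have positive probability at time $k$ under $\Pr_s^\tau$.

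**Lemma 3.** *For every scheduler $\tau$ there is a tail $\tau'$ with $\mathit{supp}_k(\tau',s)\subseteq\mathit{supp}_k(\tau,s)$ for all $k$ and $s$.*

*Proof.* Let $U_k$ consist of the nonempty sets $K(v)$ with $|v|=k+1$ and $x^\tau(v)>0$. For each $K\in U_k$, fix such a word $v$ and let $\xi_k(K)$ be an action with positive probability in $\tau(v)$. Use default actions elsewhere. This defines $\tau'$.

We claim that a path of $k$ steps with positive probability under $\tau'$ has its knowledge in $U_k$. This is clear for $k=0$. Suppose that such a path has knowledge $K\in U_k$, with fixed word $v$, and that it is extended under $\alpha=\xi_k(K)$ by a step $t\to t'$. Then $P_2(\mathit{obs}(t),\alpha,\mathit{obs}(t'))>0$, so $x^\tau(v\,\mathit{obs}(t'))>0$. The new knowledge is $K(v\,\mathit{obs}(t'))$, which is therefore in $U_{k+1}$.

Thus $t\in\mathit{supp}_k(\tau',s)$ implies $(s,t)\in K(v)$ for some $v$ of length $k+1$ with $x^\tau(v)>0$. By (3), $t\in\mathit{supp}_k(\tau,s)$. ∎

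For independent runs and $Z\subseteq S^N$, we have
$$\Pr\nolimits_{\vec s}^{\vec\tau}(\Box Z)=1\quad\text{iff}\quad\prod_i\mathit{supp}_k(\tau_i,s_i)\subseteq Z\text{ for all }k.\tag{4}$$
So the replacement in Lemma 3 preserves all almost-sure invariants at once. This is where the form of HyperPCTL path formulas matters: the formula $A\,\mathcal U B$ stays unresolved forever exactly when $\Box(A\setminus B)$ holds.

### A.4 Approximating Arbitrary Schedulers

Call $\sigma$ *$T$-simple* if $\sigma|_v$ is a tail for every $v\in O^T$.

**Lemma 4.** *Let $\vec\sigma$ be an $N$-tuple of schedulers. For $j=1,\dots,m$, let $\vec s^{\,j}\in S^N$ and $A_j,B_j\subseteq S^N$. For every $\varepsilon_0>0$ and all sufficiently large $T$, there is a tuple $\vec\sigma'$ of $T$-simple schedulers that agrees with $\vec\sigma$ during the first $T$ steps and satisfies*
$$\Big|\Pr\nolimits_{\vec s^{\,j}}^{\vec\sigma}(A_j\,\mathcal U B_j)-\Pr\nolimits_{\vec s^{\,j}}^{\vec\sigma'}(A_j\,\mathcal U B_j)\Big|\le\varepsilon_0\quad\text{for all }j.$$

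*Proof.* We may assume $m\ge1$. Put $\varepsilon=\varepsilon_0/(m(N+2)|S|^N)$ and $Z_j=A_j\setminus B_j$.

Start the runs $\pi_1,\dots,\pi_N$ in independent uniformly random states, and write $\Pr$ for their law under $\vec\sigma$. Let $G_j$ be the event that they start in $\vec s^{\,j}$ and satisfy $A_j\,\mathcal U B_j$. It suffices to preserve each $\Pr(G_j)$ up to $m(N+2)\varepsilon$.

Let $R_j^t$ be the event that the runs start in $\vec s^{\,j}$ and are in $Z_j$ at times $0,\dots,t$. Put $R_j=\bigcap_tR_j^t$. Fix $t$ such that $\Pr(R_j^t\setminus R_j)\le\varepsilon$ for all $j$.

Partition the distributions on $S^{t+1}\times S$ into a finite set $\mathcal C$ of *cells*, each of diameter at most $\varepsilon$ in total variation. The set $\mathcal C$ is fixed before $T$ is chosen.

*Step 1: a gap.* Consider families of schedulers $(\tau_{i,c})_{i\le N,\,c\in\mathcal C}$. A *requirement* is a triple $(j,\vec c,\vec s)$ with $\vec c\in\mathcal C^N$ and $\vec s\in S^N$. Its *value* under a family is the probability of $\Box Z_j$ from $\vec s$ under $(\tau_{1,c_1},\dots,\tau_{N,c_N})$.

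The families form a compact space in the product topology. Each value is a decreasing limit of continuous finite-horizon probabilities, so it is upper semicontinuous. Hence, for each nonempty set of requirements, the minimum of their values attains its supremum over all families.

There are only finitely many sets of requirements. So there is $\delta>0$ with the following property: if some family gives all requirements in a set value at least $1-\delta$, then some family gives them all value $1$.

*Step 2: a late time.* For $T>t$, put
$$v_i=\mathit{obs}(\pi_i[0..T]),\qquad\theta_i=(\pi_i[0..t],\pi_i[T]).$$
For a word $v$, let $v^-$ denote $v$ without its last letter. Call a pair $(\vec v,\vec\theta)$ *$j$-bad* if both of the following hold:

- the prefixes in $\vec\theta$ satisfy $R_j^t$;
- from the last states in $\vec\theta$, under the schedulers $\sigma_i|_{v_i^-}$, the probability of $\Box Z_j$ is less than $1-\delta$.

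For the actual runs, the probability in the second condition is at least the conditional probability of $R_j$ given the first $T$ steps. By Lévy's zero-one law, the latter tends to $1$ almost surely on $R_j$. Hence, for all large $T$ and all $j$,
$$\Pr\big((\vec v,\vec\theta)\text{ is }j\text{-bad}\big)\le2\varepsilon.$$
Fix such a $T$.

*Step 3: representatives.* Let $c_i(v)$ be the cell containing the conditional law of $\theta_i$ given $v_i=v$. For each $i$ and $c$, draw a *representative* $\rho_{i,c}$ from the conditional law of $v_i$ given $c_i(v_i)=c$. Draw the representatives independently of each other and of the runs. Where a conditioning event has probability zero, choose arbitrarily. Put $\tilde v_i=\rho_{i,c_i(v_i)}$.

Condition on $c_i(v_i)=c$. Then $\tilde v_i$ has the same law as $v_i$. The variable $\theta_i$ is independent of $\tilde v_i$, and its law is an average of members of $c$. This average is within $\varepsilon$ of every member of $c$. Therefore the laws of $(\tilde v_i,\theta_i)$ and $(v_i,\theta_i)$ are within $\varepsilon$ in total variation.

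These pairs are independent for different $i$. So $(\tilde v_1,\dots,\tilde v_N,\vec\theta)$ is $j$-bad with probability at most $(N+2)\varepsilon$. By averaging, we can fix the representatives so that
$$\sum_j\Pr\big((\tilde v_1,\dots,\tilde v_N,\vec\theta)\text{ is }j\text{-bad}\big)\le m(N+2)\varepsilon.\tag{5}$$

*Step 4: the new schedulers.* Let $H$ be the set of requirements that have value at least $1-\delta$ under the family $(\sigma_i|_{\rho_{i,c}^-})_{i,c}$. By Step 1, some family $(\tau_{i,c})$ gives all of $H$ value $1$.

Let $\sigma_i'$ agree with $\sigma_i$ on words of length at most $T$. For $v\in O^T$, consider the scheduler that behaves as $\tau_{i,c_i(vo)}$ when its first observation is $o$. Let $\sigma_i'|_v$ be the tail that Lemma 3 provides for it. Then $\sigma_i'$ is $T$-simple, and the runs up to time $T$ have the same law under $\vec\sigma$ and $\vec\sigma'$.

It remains to compare the probabilities that $G_j$ is first fulfilled after time $T$. Under $\vec\sigma$, this event is contained in $R_j^t\setminus R_j$, so it has probability at most $\varepsilon$.

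Under $\vec\sigma'$, the event still requires $R_j^t$. Suppose that $R_j^t$ holds and that $(\tilde v_1,\dots,\tilde v_N,\vec\theta)$ is not $j$-bad. Then the requirement $(j,(c_i(v_i))_i,(\pi_i[T])_i)$ belongs to $H$. By (4), the runs almost surely stay in $Z_j$ from time $T$ on, so they never enter $B_j$ after that time. By (5), the event has probability at most $m(N+2)\varepsilon$.

Both probabilities lie in $[0,m(N+2)\varepsilon]$, which proves the lemma. ∎

The function $F$ is a polynomial in finitely many until probabilities and finite-horizon probabilities. Lemma 4 approximates the former and, for large $T$, preserves the latter. Hence *if $F$ is nonzero somewhere, it is nonzero on a tuple of $T$-simple schedulers for some $T$*.

### A.5 From Schedulers to Words

There is no bound on the number of different tails that a simple scheduler uses. Linearity reduces this number to one.

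Let $\Gamma$ be the set of pairs $(o,\alpha)$ with $\alpha$ enabled at $o$. For a scheduler $\tau$, define the scheduler $(o,\alpha)\tau$ as follows. If the first observation is $o$, it plays $\alpha$ and then has residual $\tau$. Otherwise it behaves as $u$. Iterating defines $y\tau$ for $y\in\Gamma^*$.

**Lemma 5.** *If $\sigma$ is $T$-simple, then $\mu^\sigma$ is a finite affine combination of families $\mu^{y\tau}$ with $y\in\Gamma^*$ and $\tau$ a tail. If $\sigma|_v=u$ for all $v\in O^T$, then only $\tau=u$ is needed.*

*Proof.* Comparing both sides at each start state gives
$$\mu^\sigma=\mu^u+\sum_{(o,\alpha)\in\Gamma}\sigma(o)(\alpha)\big(\mu^{(o,\alpha)(\sigma|_o)}-\mu^u\big).$$
The family $\mu^{(o,\alpha)\tau}$ is an affine function of $\mu^\tau$, and $\sigma|_o$ is $(T-1)$-simple. Both claims follow by induction on $T$. ∎

By multilinearity, if $F$ is nonzero somewhere, it is nonzero on a tuple $(y_1\tau_1,\dots,y_N\tau_N)$ in which each $\tau_i$ is a tail.

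Every word in $(\Gamma\cup\Xi)^\omega$ defines a non-probabilistic scheduler that reads one letter per step. Its mode is *on*, *off* or an element of $\mathcal K$, and it starts in mode *on*.

- In mode *on* with letter $(o,\alpha)$, it plays $\alpha$ and stays *on* if the current observation is $o$. Otherwise it plays the default action and switches to *off*.
- In mode *off*, it plays default actions forever.
- In mode *on* with a rule as letter, it begins to track knowledge, starting from the current observation. From this step on, it applies each letter as a rule, reading letters from $\Gamma$ as $\xi_u$.

If $\tau$ is the tail $\xi_0\xi_1\dots$, then the word $y\xi_0\xi_1\dots$ defines $y\tau$. An $N$-tuple of such words is an infinite word $w$ over the finite alphabet $(\Gamma\cup\Xi)^N$.

Each term of $F$ is a coefficient times the probability of a conjunction of next, bounded until and until events. A deterministic monitor can read the state tuples and enter an absorbing accepting state once all these events are fulfilled. Its number of states depends only on the form of $e$.

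Build a probabilistic automaton whose states record a term of $F$, the state of its monitor, and the state and mode of each run. Let $Q$ be its state set and $M_a$ its stochastic matrix for the letter $a$. Let $\mathit{Acc}$ be the set of states whose monitor accepts. This set cannot be left. For fixed $n$ and $e$, the size of $Q$ is polynomial in $|S|$ and $|\mathcal K|$.

Let $g_w(q)$ be the probability of reaching $\mathit{Acc}$ from $q$ on $w$. Let the row vector $\iota$ place the coefficient of each term on the initial state for that term. Then $F$ has value $\iota g_w$ on the schedulers defined by $w$. Together with Lemma 2, we obtain
$$e\text{ is an identity}\quad\text{iff}\quad\iota g_w=0\text{ for all infinite words }w.\tag{6}$$

### A.6 The Zero Test

For a finite word $v$, let $M_v$ be the product of the matrices of its letters. The span of all vectors $\iota M_v$ is generated by those with $|v|<|Q|$, since the spans for increasing length bounds grow strictly until they stabilize [18, 19].

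**Lemma 6.** *If $\iota g_w\ne0$ for some $w$, then this holds for some word $vz^\omega$ with $|vz|\le|Q|+2^{|Q|}$.*

*Proof.* Write $w=v_kw_k$ with $|v_k|=k$. Pass to a subsequence along which $M_{v_k}$ converges to a matrix $M$ and $w_k$ converges letterwise to a word $w_\infty$. Let $C$ be the set of states outside $\mathit{Acc}$ whose column in $M$ is nonzero.

We have $M_{v_k}g_{w_k}=g_w$ and $M_{v_k}\mathbf 1_{\mathit{Acc}}\to g_w$. Thus $M_{v_k}(g_{w_k}-\mathbf 1_{\mathit{Acc}})\to0$. All summands in this product are nonnegative, so $g_{w_k}(q)\to0$ for $q\in C$. Every prefix of $w_\infty$ is a prefix of almost all $w_k$ in the subsequence. Hence $g_{w_\infty}$ vanishes on $C$.

The sets of states reached from $C$ along $w_\infty$ therefore avoid $\mathit{Acc}$. One of these sets repeats within $2^{|Q|}$ steps. This gives a word $w'=v'z^\omega$ with $|v'z|\le2^{|Q|}$ such that $g_{w'}$ vanishes on $C$. Consequently,
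$$M_{v_k}g_{w'}\ \to\ Mg_{w'}=M\mathbf 1_{\mathit{Acc}}=g_w.$$
So $\iota M_vg_{w'}\ne0$ for some $v$, and we may take $|v|<|Q|$. The word $vw'$ is as required. ∎

Ultimately periodic words define finite-memory schedulers, and their values $\iota g_w$ are computable rationals. With (6) and Lemma 2, this proves decidability and the statement about counterexamples.

### A.7 Complexity

*Space bounds.* Let $b$ be a common denominator of $\iota$ and all $M_a$. It can be chosen with polynomially many bits. For a word $vz^\omega$, let $Y$ be the set of states outside $\mathit{Acc}$ from which $\mathit{Acc}$ is reachable in the graph of $M_z$.

The vector $g_{z^\omega}$ is $1$ on $\mathit{Acc}$ and $0$ outside $Y\cup\mathit{Acc}$. On $Y$, it is the unique solution of
$$Jg=b^{|z|}(M_z\mathbf 1_{\mathit{Acc}})_Y,\qquad J=b^{|z|}(I-M_z)_{Y\times Y}.$$
By Cramer's rule, $\Delta=b^{|v|+1}\det(J)\,\iota M_vg_{z^\omega}$ is an integer. It is obtained from $b\iota$, $b^{|v|}M_v$, $b^{|z|}M_z$ and $b^{|z|}$ by sums, products and determinants. It is nonzero iff $\iota g_{vz^\omega}$ is nonzero.

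For the words of Lemma 6, $\Delta$ has at most exponentially many bits. So a nonzero $\Delta$ stays nonzero modulo some prime with polynomially many bits.

Guess this prime, and guess $v$ and $z$ letter by letter. Maintain the integer data above modulo the prime, and maintain the graph of $M_z$ separately. Report a non-identity if the residue of $\Delta$ is nonzero. The space used is polynomial in $|Q|$ and the size of $\mathcal M$. Savitch's theorem and the bounds on $|\mathcal K|$ give items 1 and 2.

*Stopping MDPs.* Switch each scheduler to $u$ after $T$ steps. This changes the law of the runs by at most the probability that some run is not yet absorbed, which tends to $0$. By the second claim of Lemma 5, it suffices to test tuples $(y_1u,\dots,y_Nu)$.

These tuples need only the letters in $(\Gamma\cup\{\xi_u\})^N$ and the modes *on* and *off*. The automaton thus has polynomial size. Compute the vector $g$ for the word $(\xi_u,\dots,\xi_u)^\omega$ and a basis of the span of the vectors $\iota M_v$ [19]. Then $e$ is an identity iff every basis vector annihilates $g$. This gives item 3. ∎

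## B Proof of Theorem 2

### B.1 A Generic Assignment

**Lemma 7.** *For every MDP and every $\kappa$, there is an assignment $\vec\sigma^*$ with two properties. Every position has positive probability from its first states. At every position $\vec h$, every flat expression that is not an identity at $\mathit{cf}(\vec h)$ is nonzero.*

*Proof.* There are countably many pairs $(\vec h,e)$ such that $e$ is not an identity at $\mathit{cf}(\vec h)$. Every position occurs in such a pair, with $e=1$. By Section 3.2, the $k$-th pair has an assignment $\vec\sigma^{\,k}$ under which $\vec h$ has positive probability and $e$ is nonzero at $\vec h$.

Let $\Lambda$ be the set of distributions on $\mathbb N$ with the $\ell^1$ metric. This is a complete metric space. For $\lambda\in\Lambda$, let $\vec\sigma^\lambda$ be the componentwise mixture of the $\vec\sigma^{\,k}$ with weights $\lambda_k$. The probability of any event of the $n$ runs has the form
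$$\sum_{k_1,\dots,k_n}a_{k_1\dots k_n}\lambda_{k_1}\cdots\lambda_{k_n},\qquad a_{k_1\dots k_n}\in[0,1].$$
It is therefore continuous on $\Lambda$ and polynomial along each segment.

Consider the $k$-th pair $(\vec h,e)$, and let $D(\lambda)$ be the probability of $\vec h$. Where $D>0$, each probability term at $\vec h$ equals the probability of an event divided by $D$. Substitute these quotients into $e$ and multiply by $D^{1+\deg e}$. The result is a function on all of $\Lambda$ that is continuous and polynomial along segments. It is nonzero exactly when $D>0$ and $e$ is nonzero at $\vec h$.

This function is nonzero at the $k$-th vertex of $\Lambda$, so it has finitely many zeros on each segment ending there. Its nonzero set is thus open and dense. By Baire's theorem, some $\lambda$ lies in these sets for all $k$. Take $\vec\sigma^*=\vec\sigma^\lambda$. ∎

### B.2 Correctness of Algorithm 1

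We prove the following for all $\kappa$ and all positions $\vec h$, by induction on $\eta$.

- **(a)** If $\mathit{cf}(\vec h)\in V(\eta)$, then $\eta$ holds at $\vec h$ under every assignment.
- **(b)** If $\mathit{cf}(\vec h)\notin V(\eta)$, then $\eta$ fails at $\vec h$ under $\vec\sigma^*$.

Every configuration belongs to an initial position for a suitable $\kappa$. So (a) and (b) imply that $V(\eta)$ is the set of configurations at which $\eta$ is valid. In particular, $V(\eta)$ is *monotone*: a member remains a member when its equivalence is coarsened, since fewer tuples then respect it.

The case $\beta$ is immediate. For $e=0$, claim (a) follows from Section 3.2 and claim (b) from Lemma 7. Conjunction and disjunction follow because (b) uses the same assignment for both operands.

In the temporal cases, the extensions of $\vec h$ project onto exactly the graph paths from $\mathit{cf}(\vec h)$. For rule 4, this gives (a). If the rule fails, a finite graph path witnesses the violation. A corresponding extension has positive probability under $\vec\sigma^*$, and the induction hypothesis gives (b).

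It remains to treat $\eta=(\mathbb P(\eta_1\,\mathcal U\,\eta_2)=1)$.

*Claim (a).* Suppose that the until formula fails with positive probability. By the weak until condition and the induction hypothesis, a failing continuation never visits $V(\eta_2)$. Along any continuation, the equivalence is refined only finitely often.

There are countably many finite extensions of $\vec h$. So some extension, which stays outside $V(\eta_2)$ and ends in a configuration $(\vec s,\sim)$, has the following property: with positive probability, the equivalence remains $\sim$ and the configurations remain outside $V(\eta_2)$ forever. Such continuations avoid $T_\sim$. The residuals at this extension respect $\sim$, so $\mathbb P(\Diamond T_\sim)-1$ is not an identity at $(\vec s,\sim)$. This contradicts rule 5.

*Claim (b).* If the weak until condition fails, argue as for rule 4. Otherwise, some extension that stays outside $V(\eta_2)$ reaches a configuration $(\vec s,\sim)$ at which $\mathbb P(\Diamond T_\sim)-1$ is not an identity. By Lemma 7, this extension has positive probability under $\vec\sigma^*$, and from there the runs avoid $T_\sim$ forever with positive probability.

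At any later state tuple $\vec t$, the actual equivalence refines $\sim_{\vec t}$. By monotonicity, these continuations avoid $V(\eta_2)$. By the induction hypothesis, $\eta_2$ never holds along them. This proves (b).

If Algorithm 1 accepts, then (a) shows that the state-quantified formula holds under every assignment. If it rejects, then (b) shows that this formula fails under $\vec\sigma^*$.

For a fixed formula, the configuration graph has polynomial size. The algorithm performs graph searches and polynomially many calls to Theorem 1, on expressions of fixed form. The complexity bounds follow. ∎

## C Proof of Theorem 3

### C.1 Probabilistic Automata

Consider probabilistic automata over $\{0,1\}$ with rational matrices $M_0,M_1$, a set $\mathit{Acc}$ that cannot be left, and an initial state $q_0\notin\mathit{Acc}$. Let $g(w)$ be the probability of reaching $\mathit{Acc}$ from $q_0$ on the infinite word $w$. We use two published results, the second in Appendix E.

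- **(F1)** Deciding whether $g(w)<1$ for some $w$ is PSPACE-complete. This is the positive safety problem; see [5] and [6, Proposition 1].
- **(F2)** For each rational $0<\varepsilon<1/2$, no algorithm distinguishes automata with $\sup_wg(w)\le\varepsilon$ from automata with $\sup_wg(w)>1-\varepsilon$ [8, 16].

The original statements take this form after routine changes: make unsafe states absorbing in (F1), add an end marker in (F2), add a fresh initial state, and encode letters by blocks of bits.

### C.2 Mapping

The MDP has actions $0,1$ and two disjoint parts.

- The first part has states $(q,x)$ with $x\in\{0,1\}$. Action $y$ leads from $(q,x)$ to $(q',y)$ with probability $M_y(q,q')$.
- The second part has states $0,1$. Action $y$ leads to state $y$.

Label the states $(q,1)$ and $1$ with $a$, and the states $(q,x)$ with $q\in\mathit{Acc}$ with $f$. Label $(q_0,0)$ with $\mathit{init}$ and $0$ with $\mathit{init}'$. Put $\mathit{eq}=(a_{\hat s}\leftrightarrow a_{\hat s'})$ and
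$$p=\mathbb P\big(\mathit{eq}\ \mathcal U\,(\mathit{eq}\wedge f_{\hat s})\big),\qquad p'=\mathbb P\big(\Box(\mathit{eq}\wedge\neg f_{\hat s})\big),$$
$$\Phi[\chi]=\forall\hat\sigma.\forall\hat s(\hat\sigma).\forall\hat s'(\hat\sigma).\ (\mathit{init}_{\hat s}\wedge\mathit{init}'_{\hat s'})\Rightarrow\chi.$$

### C.3 Reduction

Fix a scheduler and condition on the word $w$ spelled by the second run. The first run is independent of $w$. Each of its finite paths that spells a prefix of $w$ has at most the probability that the automaton gives it on $w$. Hence the conditional values of $p$ and $p'$ are at most $g(w)$ and $1-g(w)$. The scheduler that plays $w$ in both parts attains both bounds. Therefore
$$\sup_\sigma p=\sup_wg(w),\qquad\sup_\sigma p'=\sup_w\,(1-g(w)).\tag{7}$$
So $\Phi[p'=0]$ holds iff $g(w)=1$ for all $w$. With (F1) and Theorem 2, this proves item 1.

### C.4 Memoryless Schedulers

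Take a 3-CNF formula with clauses $C_1,\dots,C_m$. Encode its literals by distinct nonzero bit strings of equal length. A *chain* for a literal is a deterministic sequence of states whose $a$-labels spell its code. No other state carries $a$. The MDP again has two parts.

- From $r_j$, move uniformly to one of three states, one for each literal of $C_j$. Continue through a chain for that literal to $r_{j+1}$. Label $r_1$ with $\mathit{init}$. Make $r_{m+1}$ absorbing and label it with $f$.
- From a hub labeled $\mathit{init}'$, move uniformly to a state for one of the variables or to an absorbing sink. At the state for $x$, the scheduler chooses between chains for $x$ and for $\neg x$. Both chains return to the hub.

This MDP is stopping, and its memoryless non-probabilistic schedulers are the truth assignments. The two runs traverse their chains simultaneously, and the sink matches no code. So $p>0$ iff every clause contains a literal chosen by the scheduler. Thus $\Phi[p=0]$ holds over these schedulers iff the CNF formula is unsatisfiable. ∎

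## D Proof of Theorem 4

Let $I$ be the ideal in question. Enumerate nonempty finite sets $W_1\subseteq W_2\subseteq\cdots$ that exhaust the finite-memory non-probabilistic schedulers.

For each $k$, give every class of the configuration its own mixture of $W_k$. The weights range over a product $\Lambda_k$ of simplices. We use affine coordinates on $\Lambda_k$, omitting one weight per class. By multilinearity, the value of $\vec p=(p_1,\dots,p_m)$ is a polynomial map $\Psi_k$ of these coordinates. Its coefficients are rational and can be computed from finite Markov chains.

Let $I_k=\{f\in\mathbb Q[\vec y]:f\circ\Psi_k=0\}$. Generators of $I_k$ can be computed by elimination [9, Chapter 3]. We have $I\subseteq I_k$, because $\Lambda_k$ has nonempty interior in its coordinates. Use Theorem 1 to test whether all generators of $I_k$ yield identities. If they do, then $I_k=I$ and we stop.

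To see that the procedure terminates, note that each $I_k$ is prime, being the kernel of a homomorphism into a polynomial ring. The $I_k$ decrease. A chain of prime ideals in $\mathbb Q[y_1,\dots,y_m]$ has at most $m$ strict inclusions, so the sequence stabilizes. By the counterexample statement of Theorem 1, its intersection is $I$. ∎

## E Proof of Theorem 5

### E.1 Rigid Relations

It suffices to treat each configuration $\mathit{cf}(\vec s)$ with $\vec s\models\beta$ separately. Write $(e_1,\dots,e_k)=G(\vec p)$, where $\vec p$ lists the $m$ probability terms and $G$ is a polynomial map with real algebraic coefficients.

Run the procedure of Appendix D. Let $\Psi$, $\Lambda$ and $I$ be the map, the weight domain and the ideal at which it stops. Using the decidability of the first-order theory of the reals, test whether
$$G(\Psi(\lambda))\in R\quad\text{for all }\lambda\in\Lambda.\tag{8}$$
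If (8) fails, some mixture refutes the formula. We show that if (8) holds, then $G(\vec p)\in R$ under all respecting tuples.

Let $X\subseteq\mathbb C^m$ be the zero set of $I$. The condition $f\circ\Psi=0$ is a rational linear system in the coefficients of $f$. So $I$ also generates the ideal of all complex polynomials satisfying it, and $X$ is the Zariski closure of the complex image of $\Psi$. Hence $X$ is irreducible, and its dimension $d$ is the maximal rank of the Jacobian of $\Psi$.

The points $\lambda$ at which this rank is below $d$, or at which $\Psi(\lambda)$ is singular in $X$, lie in a proper algebraic subset. Choose an interior point $\lambda_0$ of $\Lambda$ outside this subset. Near the nonsingular real point $\Psi(\lambda_0)$, the set $X\cap\mathbb R^m$ is a real manifold of dimension $d$ [4, Section 3.3]. The map $\Psi$ is a submersion into this manifold at $\lambda_0$. So $\Psi(\Lambda)$ contains a neighborhood of $\Psi(\lambda_0)$ in $X\cap\mathbb R^m$.

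Now let $\vec\tau$ be any respecting tuple. For $t\in[0,1]$, mix the tuple given by $\lambda_0$ componentwise with $\vec\tau$, using weights $1-t$ and $t$. The value of $\vec p$ is a polynomial curve $\gamma(t)$. It starts at $\Psi(\lambda_0)$, and it stays in $X\cap\mathbb R^m$ because the members of $I$ yield identities.

For small $t$ we therefore have $\gamma(t)\in\Psi(\Lambda)$, and so $G(\gamma(t))\in R$ by (8). Rigidity gives $G(\gamma(1))\in R$. This is the value of $(e_1,\dots,e_k)$ under $\vec\tau$.

### E.2 Non-rigid Relations

Suppose that $R$ is not rigid. After an affine change of parameter, there are a polynomial curve $\gamma$ and a rational $0<\varepsilon<1/2$ with
$$\gamma([0,\varepsilon])\subseteq R,\qquad\gamma(1/2)\notin R.$$
For fixed degree and fixed $\varepsilon$, this is a first-order condition on the coefficients of $\gamma$, with rational parameters. By the Tarski–Seidenberg transfer principle [4, Chapter 5], it has a real algebraic solution. Fix one.

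Given a probabilistic automaton, consider the MDP of Appendix C.2 and the formula $\Phi[R(\gamma(p))]$.

- If $\sup_wg(w)\le\varepsilon$, then $p\in[0,\varepsilon]$ under all schedulers by (7). So the formula holds.
- If $\sup_wg(w)>1-\varepsilon$, then some scheduler has $p>1/2$. A scheduler that plays different first actions in the two parts has $p=0$. By continuity, some mixture of the two has $p=1/2$. So the formula fails.

A decision procedure for $\mathrm{MC}(R)$ would therefore contradict (F2). ∎
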